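# Sharp Regret Rates for Nash Treatment Regimes on the Realized Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash regime gives each individual the treatment that is best on average over their possible neighbors. Individuals, however, see the treatments of their actual neighbors. We determine how much regret then remains and how much of it can be removed. We consider random graphs with $n$ units and degrees of order $D=n\rho_n\gg\log n$. The treatment contrast is linear in the fraction of treated neighbors, has a nondegenerate bounded slope, and satisfies a contraction condition. Under further regularity conditions, for fixed $k$ and $D^{2k+8}\le n$, the least expected regret of a rule using covariates within distance $k$ has order $D^{-2+2^{-k}}$. It is attained by $k$ rounds of local correction started from the Nash regime. Unrestricted assignments attain order $D^{-2}$. If the network is sparse, and complements and substitutes both occur at every exposure level, this order cannot be improved. Given a typical such network, an exact equilibrium exists with probability only $\exp\{-\Theta(1/\rho_n)\}$. In dense networks this probability stays bounded away from zero.

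## 1 Introduction

An individualized treatment regime assigns treatment on the basis of a unit's covariates. Under network interference, two criteria for choosing a regime have been studied. The first is the mean outcome in the population (Viviano, 2025). The second, introduced by Xia, Zhang and Kong (2026), is individual optimality. They call a regime a Nash regime if no unit gains in conditional expectation by deviating alone, and they motivate this target by adherence.

The expectation in that definition conditions only on the unit's own covariates. A person deciding whether to adhere usually knows more, namely which of their friends were treated. This raises a question: how much incentive to deviate remains on the realized network, and how far into the network must a rule look to remove it?

Consider an example in which the effect of a unit's own treatment is $W_2+(2W_1-1)s$. Here $s$ is the fraction of treated neighbors, $W_1$ is a fair coin, and $W_2$ is uniform on $[-2,2]$, with the two covariates and the network mutually independent. Friends' treatments are complements for half of the population and substitutes for the other half. The Nash regime treats a unit when $W_2+W_1>1/2$, which is its best response to $s=1/2$. The realized fraction fluctuates around $1/2$, so some units prefer to switch. Their switches change other units' fractions, and further switches follow. Our results imply that on a sparse random network whose degrees grow faster than $\log n$, with probability tending to one, none of the $2^n$ assignments satisfies everyone.

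Several literatures bear on this question. Kalai (2004) shows that Bayesian equilibria of large semi-anonymous games are approximately stable after play is observed. The purification argument of Azrieli and Shmaya (2013) gives regret of order $D^{-1/2}$, up to logarithms, when each of $D$ neighbors has influence $O(1/D)$. Parise and Ozdaglar (2023) bound the distance between equilibria of graphon games and of sampled networks. These are upper bounds, and they do not identify the best attainable regret in the present model.

Exact equilibria have also been studied. They exist when all units are of one kind (Monderer and Shapley, 1996; Ramazi, Riehl and Cao, 2016). For mixed populations, Vanelli et al. (2019) characterize them on the complete graph, and Arditti et al. (2021) give sufficient conditions on other graphs. Pei, Cao and Zhang (2026) deduce nonexistence from small local configurations in random networks with a given degree distribution. The closest precedent is Daskalakis, Dimakis and Mossel (2011), who study independent random payoff tables on random graphs. There, pairs playing matching pennies prevent equilibrium at low degrees, but equilibria exist with probability tending to $1-1/e$ once the mean degree exceeds $(2+c)\log n$. We use the same obstruction. In our model it persists for all $\log n\ll D\ll n$, and it appears only after iterated elimination of dominated treatments.

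This paper makes three contributions. All assume a linear treatment contrast and a conditional version of the contraction condition of Xia et al. (2026).

First, we find the least regret attainable by any assignment. On sparse networks where complements and substitutes both occur at every exposure level, it has order $D^{-2}$. The conditional probability that an exact equilibrium exists is then $\exp\{-\Theta(1/\rho_n)\}$.

Second, we find the value of local information. Under regularity conditions and for sufficiently sparse networks, rules that look $0,1,2,\ldots$ steps into the network have optimal regret of orders $D^{-1},D^{-3/2},D^{-7/4},\ldots$. The Nash regime attains the first rate, and successive corrections of it attain the others.

Third, we show that on sparse networks all assignments with small regret are close to one another, with no logarithmic loss. The proof extends the live-edge representation of Kempe, Kleinberg and Tardos (2003) from monotone diffusion to iterated dominance with effects of both signs. It differs from the subcriticality argument of Leung (2019), since here a unit can have order $D$ neighbors whose best treatment depends on others.

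Section 2 gives the model, an existence result and the correction procedure. Section 3 states the rates, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Methodology

Let $X_i=(Z_i,W_i)$, $i=1,\ldots,n$, be i.i.d. covariates, where $Z_i$ collects the variables that govern network formation. Let $\boldsymbol E$ be the adjacency matrix of an undirected network without loops. Write $\mathcal N_i$ for the neighborhood of unit $i$ and $D_i=|\mathcal N_i|$. For $a\in\{0,1\}^n$, let $\bar a_{\mathcal N_i}$ be the fraction of treated neighbors. Empty averages are zero. As in Xia et al. (2026), the treatment contrast $\delta(x,s)$ is the expected effect of own treatment at covariates $x$ and treated fraction $s$.

Three assumptions are used throughout.

**Assumption 1 (Network generation).** Given the covariates, the $E_{ij}$, $i<j$, are independent Bernoulli$\{\rho_nG(Z_i,Z_j)\}$ variables, where $G$ is symmetric and measurable with values in $[\epsilon,1]$, $\epsilon>0$. Either $\rho_n=1$ (dense) or $\rho_n\to0$ (sparse). Moreover, $D=n\rho_n$ satisfies $D/\log n\to\infty$.

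**Assumption 2 (Linear contrast).** $\delta(x,s)=b(x)\{s-\theta(x)\}$, where $0<b_0\le|b(x)|\le b_1$.

**Assumption 3 (Contraction).** Given $Z=z$, the threshold $\theta(X)$ has a density $f(\cdot\mid z)\le\lambda$ on $\mathbb R$, for a constant $\lambda<1$.

Assumption 1 is the random-graph model of Li and Wager (2022) and Xia et al. (2026). Assumption 3 says that shifting the treated fraction by $h$ changes a unit's best treatment with probability at most $\lambda h$. When $G$ is constant, it implies condition (ii) in Theorem 2 of Xia et al. (2026).

Write $b_i=b(X_i)$ and $\theta_i=\theta(X_i)$. The best response of unit $i$ is $B_i(s)=I\{\delta(X_i,s)>0\}$, and we put $F(s\mid z)=\mathbb P\{B_i(s)=1\mid Z_i=z\}$. Let $\mathcal G=(\boldsymbol E,Z_1,\ldots,Z_n)$, and let $\mathbb P_{\mathcal G}$ and $\mathbb E_{\mathcal G}$ condition on $\mathcal G$. The $W_i$ are independent under $\mathbb P_{\mathcal G}$. Positive constants $c$ and $C$ depend only on the population model and may change between occurrences.

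### 2.1 Realized regret

Let $\bar G(z)=\mathbb E\,G(z,Z)$. By Assumption 3, the right side of

$$
s^*(z)=\mathbb E\big[G(z,Z)F\{s^*(Z)\mid Z\}\big]\big/\bar G(z) \tag{1}
$$

is a contraction in the supremum norm. Hence (1) has a unique solution. The Nash regime is $d^*(x)=I[\delta\{x,s^*(z)\}>0]$, and its regret in the sense of Xia et al. (2026) is zero. We instead evaluate each unit at its realized exposure.

**Definition 1.** The realized regret of an assignment $a\in\{0,1\}^n$ is

$$
\mathcal R_n(a)=\frac1n\sum_{i=1}^n|\delta(X_i,\bar a_{\mathcal N_i})|\,I\{a_i\ne B_i(\bar a_{\mathcal N_i})\}.
$$

Put $\alpha_n^*=\min_a\mathcal R_n(a)$. An assignment with $\mathcal R_n(a)=0$ is an exact equilibrium.

**Definition 2.** A radius-$k$ regime chooses each $a_i$ as a measurable function of $\mathcal G$, an independent random seed, and the $W_j$ of units within distance $k$ of $i$.

This adapts the notion of a local algorithm (Linial, 1992). Every regime $d(X_i)$ has radius zero, including one learned from independent data.

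**Remark 1.** Latent variables in network formation can be included in $Z$, provided the assumptions hold conditionally on them. Among our results, only Theorem 4(i) requires $Z$ to be observed for its implementation.

### 2.2 Existence of exact equilibria

Suppose no unit is isolated. If $b$ has constant sign, an exact equilibrium exists by a known potential argument. Changing $a_i$ from 0 to 1 changes $\sum_{i<j}E_{ij}a_ia_j-\sum_iD_i\theta_ia_i$ by $D_i(\bar a_{\mathcal N_i}-\theta_i)$. A maximizer is therefore an equilibrium when $b>0$, and a minimizer is one when $b<0$.

For arbitrary signs we have the following bound. Let $Q_{ij}=E_{ij}/D_i$ and $D_{\min}=\min_iD_i$.

**Theorem 1.** *Under Assumptions 1–3, if $D_{\min}\ge1$, then*

$$
\mathbb P_{\mathcal G}(\text{there is a unique exact equilibrium})\ \ge\ \det(I-\lambda Q)\ \ge\ \exp\Big\{-\frac{\lambda^2n}{2(1-\lambda)D_{\min}}\Big\}.
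$$

With probability tending to one, $D_{\min}\ge\epsilon D/2$, and the bound is then at least $e^{-C/\rho_n}$. In particular, it stays away from zero in dense networks.

### 2.3 Local correction of the Nash regime

The procedure starts from $d^*$ and lets units revise their treatments. When reporting to a neighbor, a unit leaves out that neighbor's own report.

**Algorithm 1** (Local correction with $k$ rounds).

1. For each ordered pair of neighbors, set $m^{(0)}_{j\to i}=d^*(X_j)$.
2. For $1\le r<k$, let $m^{(r)}_{j\to i}$ be $B_j$ evaluated at the average of $m^{(r-1)}_{l\to j}$ over $l\in\mathcal N_j\setminus\{i\}$.
3. Output $a_i^{(k)}$, equal to $B_i$ evaluated at the average of $m^{(k-1)}_{j\to i}$ over $j\in\mathcal N_i$. For $k=0$, output $a_i^{(0)}=d^*(X_i)$.

The output is a radius-$k$ regime.

## 3 Theoretical results

We first allow arbitrary assignments and then restrict their radius. Write $f=f_++f_-$, where $f_\pm(\cdot\mid z)$ is the conditional subdensity of $\theta(X)$ on the event $\{\pm b(X)>0\}$.

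### 3.1 Unrestricted assignments

The next condition requires units of both kinds at every exposure level.

**Assumption 4 (Complements and substitutes).** There are sets $\mathcal Z_+$ and $\mathcal Z_-$ of positive probability, and $c_0>0$, such that $f_\pm(s\mid z)\ge c_0$ for all $s\in[0,1]$ and $z\in\mathcal Z_\pm$.

**Theorem 2.** *Under Assumptions 1–3, with probability tending to one, $\mathcal G$ has the following properties.*

*(i) $\mathbb E_{\mathcal G}\,\alpha_n^*\le CD^{-2}$.*

*(ii) If Assumption 4 holds and $\rho_n\to0$, then $\mathbb P_{\mathcal G}(\alpha_n^*\le cD^{-2})\le e^{-c/\rho_n}$.*

In the setting of part (ii), $\alpha_n^*$ has exact order $(n\rho_n)^{-2}$ in probability. Together with Theorem 1, we obtain

$$
e^{-C/\rho_n}\le\mathbb P_{\mathcal G}(\text{an exact equilibrium exists})\le e^{-c/\rho_n}.
$$

Thus, under Assumptions 1–4, exact equilibria disappear asymptotically if and only if the network is sparse.

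Counting equilibria in expectation would not reveal this. In the example of Section 1, $F\equiv1/2$. Each assignment is then an equilibrium with probability $2^{-n}$, so the expected number of equilibria is one on every network.

Although exact equilibria may be absent, the approximate ones nearly coincide.

**Theorem 3.** *Under Assumptions 1–3, for large $n$, with probability at least $1-2e^{-1/\rho_n}-2ne^{-cD}$, all $a,a'\in\{0,1\}^n$ satisfy*

$$
\frac1n\sum_{i=1}^n|a_i-a_i'|\le C\big\{\mathcal R_n(a)^{1/2}+\mathcal R_n(a')^{1/2}+D^{-1}\big\}.
$$

The uniformity matters. A planner may deliberately give a few well-placed units their worse treatment in order to influence others. Theorem 3 limits the effect of every such scheme.

### 3.2 Regimes of bounded radius

Here Assumption 4 is replaced by a regularity condition. The example of Section 1 satisfies both.

**Assumption 5 (Regularity).** On $[0,1]$, the functions $f_\pm(\cdot\mid z)$ are Lipschitz uniformly in $z$. For some $c_0>0$, all $z$ and all $s\in[0,1]$, we have $f(s\mid z)\ge c_0$ and $c_0\le F(s\mid z)\le1-c_0$.

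**Theorem 4.** *Under Assumptions 1–3 and 5, there are constants $c,C$ such that the following holds for all large $n$ and all integers $k\ge0$ with $D^{2k+8}\le n$.*

*(i) Algorithm 1 satisfies $\mathbb E\,\mathcal R_n(a^{(k)})\le CD^{-2+2^{-k}}$.*

*(ii) If $D^{2^{-k}}\ge C$, every radius-$k$ regime $a$ satisfies $\mathbb E\,\mathcal R_n(a)\ge cD^{-2+2^{-k}}$.*

For fixed $k$, the extra condition in (ii) holds for large $n$. The Nash regime therefore has realized regret of order $D^{-1}$. Knowing the whole network and every $Z_i$ does not improve this order. Each further layer of covariates halves the distance between the exponent and 2.

The constants do not depend on $k$. Suppose that $D^{2\log_2\log D+10}\le n$, as holds for polylogarithmic degrees. Then $\lceil\log_2\log D\rceil$ rounds give expected regret $O(D^{-2})$, and every regime with that regret needs radius at least $\log_2\log D-O(1)$.

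## 4 Discussion

Under our assumptions, the Nash regime is the first of a sequence of rate-optimal local rules. When complements and substitutes coexist on a sparse network, no amount of information reduces the regret below order $D^{-2}$.

We treated the population model as known, so the upper bounds do not include estimation error. Some sparsity is needed in Theorem 4(ii), because a radius-two regime sees all of a dense network. We have not optimized the condition $D^{2k+8}\le n$. We also leave open whether interference strong enough to violate Assumption 3 can restore exact equilibria in mixed populations.

# Supplementary material

## S1 An elimination process

By Chernoff's inequality, the event

$$
\epsilon D/2\le D_i\le2D\quad\text{for all }i \tag{S1}
$$

has probability at least $1-2ne^{-cD}$. In Sections S1–S4, unless stated otherwise, we condition on a value of $\mathcal G$ satisfying (S1) and drop the subscript. Put

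$$
t_i=D_i\theta_i,\qquad \mu_i=\lambda/D_i,\qquad g_i(a)=|t_i-D_i\bar a_{\mathcal N_i}|\,I\{a_i\ne B_i(\bar a_{\mathcal N_i})\}.
$$

The density of $t_i$ is at most $\mu_i$, and

$$
\frac{b_0}{2nD}\sum_ig_i(a)\le\mathcal R_n(a)\le\frac{2b_1}{\epsilon nD}\sum_ig_i(a). \tag{S2}
$$

Fix a tolerance $0\le w\le w_0D$, where $w_0=\epsilon(1-\lambda)/8$. The interval $J_i=[-w,D_i+w]$ satisfies $\mu_i|J_i|\le(1+\lambda)/2$. Independently for each unit, construct $y_i\in J_i\cup\{\dagger\}$ that has constant density $\mu_i$ on $J_i$ and equals $t_i$ whenever $t_i\in J_i$. This is possible by supplying the missing density on part of the event $\{t_i\notin J_i\}$.

Given a set $\Delta$ of *frozen* units, define a process starting from $S_0=\{1,\ldots,n\}$. At stage $r$, each $j\notin S_r$ has a value $v_j\in\{0,1\}$. Set

$$
l_i^r=\sum_{j\in\mathcal N_i\setminus S_r}v_j,\qquad u_i^r=l_i^r+|\mathcal N_i\cap S_r|,\qquad I_i^r=[l_i^r-w,\,u_i^r+w],
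$$

$$
S_{r+1}=\Delta\cup\{i\in S_r:y_i\in I_i^r\}.
$$

The intervals decrease from $I_i^0=J_i$. If $i$ leaves at stage $r$, then $t_i\notin I_i^r$. Hence $B_i(\cdot/D_i)$ is constant on $I_i^r$, and we let $v_i$ be this constant.

Call the terminal set $\mathcal C^\Delta$ the *core*, and denote the other terminal quantities by $l_i^\Delta,u_i^\Delta,I_i^\Delta$. We omit the superscript when $\Delta$ is empty. The process does not use $(W_i,y_i)$ for $i\in\Delta$.

We also define a random map $\phi$ with independent values. It sends $i$ to each neighbor with probability $\mu_i$, to itself with probability $2w\mu_i$, and to $\dagger$ otherwise.

**Lemma S1.**

*(a) If $g_i(a)\le w$ for all $i\notin\Delta$, then $a=v$ outside $\mathcal C^\Delta$, and $D_i\bar a_{\mathcal N_i}\in[l_i^\Delta,u_i^\Delta]$ for all $i$.*

*(b) Given all sets and values of the unfrozen process, the pairs $(W_i,y_i)$, $i\in\mathcal C$, are independent. Each has its original law conditioned on $y_i\in I_i$.*

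*(c) $\mathcal C$ has the law of the set of units whose $\phi$-orbit never reaches $\dagger$.*

*Proof.* For (a), suppose $a=v$ outside $S_r$. Then $D_i\bar a_{\mathcal N_i}\in[l_i^r,u_i^r]$. A unit leaving at this stage has $|t_i-D_i\bar a_{\mathcal N_i}|>w$. Since $g_i(a)\le w$, it receives its best response $v_i$. Induction gives (a).

Specifying the sets and values up to $S_r$, $r\ge1$, imposes a separate condition on each pair $(W_i,y_i)$. For $i\in S_r$, that condition is $y_i\in I_i^{r-1}$. This gives (b). It also shows that members of $S_r$ survive independently, with probabilities

$$
\frac{|\mathcal N_i\cap S_r|+2w}{|\mathcal N_i\cap S_{r-1}|+2w}.
$$

At the first stage the survival probabilities are $\mu_i(D_i+2w)$. The sets $S'_{r+1}=\{i\in S_r':\phi(i)\in S_r'\}$, with $S_0'=S_0$, have the same transitions, because for $i\in S'_r$ the past reveals only that $\phi(i)\in S'_{r-1}$. This proves (c). ∎

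The comparison in (c) follows Kempe et al. (2003). We will use it with the bound

$$
\operatorname{tr}(Q^\ell)\le n/D_{\min}\qquad(\ell\ge1), \tag{S3}
$$

which holds because $Q$ is stochastic with entries at most $1/D_{\min}$.

**Lemma S2.** *There are constants $\eta\in(0,1]$ and $K$, not depending on $w$, such that $\mathbb E\,e^{2\eta|\mathcal C|}\le e^{K(1+w)/\rho_n}$.*

*Proof.* We work with $\phi$. Choose $\kappa\in(0,1)$ with $\lambda'=\lambda e^{2\kappa}<1$. Put $\omega_i=D_i/D\in[\epsilon/2,2]$ and $x_i=\exp\{(1-\lambda')\kappa\omega_i\}$. Expand

$$
\prod_{i\in\mathcal C}x_i=\sum_{S\subseteq\mathcal C}\prod_{i\in S}(x_i-1).
$$

For $S\subseteq\mathcal C$, the orbits of $S$ form a directed graph $T$ consisting of disjoint cycles with trees attached. Every leaf of $T$ belongs to $S$. Grouping terms by $T$ gives

$$
\mathbb E\prod_{i\in\mathcal C}x_i\le\sum_T\mathbb P(\phi\text{ extends }T)\prod_{i\text{ leaf of }T}(x_i-1)\prod_{i\text{ nonleaf of }T}x_i.
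$$

Let $h_j^{(r)}$ be the total weight of trees of height at most $r$ rooted at $j$. Here a nonroot vertex $i$ has weight $\mu_i(x_i-1)$ if it is a leaf and $\mu_ix_i$ otherwise. Then $h_j^{(0)}=1$. Dropping the requirement that subtrees be disjoint gives

$$
h_j^{(r+1)}\le\prod_{i\in\mathcal N_j}\{1+\mu_i(x_ih_i^{(r)}-1)\}.
$$

By induction, $h_j^{(r)}\le e^{\lambda'\kappa\omega_j}$, because

$$
\sum_{i\in\mathcal N_j}\mu_i(e^{\kappa\omega_i}-1)\le\sum_{i\in\mathcal N_j}\frac{\lambda}{D_i}\kappa\omega_ie^{2\kappa}=\lambda'\kappa\omega_j.
$$

Thus a cycle vertex together with its trees contributes at most $e^{2\kappa}$. Dropping disjointness between cycles and trees as well, we get

$$
\log\mathbb E\prod_{i\in\mathcal C}x_i\le\sum_i2w\mu_ie^{2\kappa}+\sum_{\ell\ge2}(\lambda')^\ell\frac{\operatorname{tr}(Q^\ell)}{\ell}\le\frac{K(1+w)}{\rho_n}.
$$

Take $\eta=(1-\lambda')\kappa\epsilon/4$. ∎

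The next lemma handles frozen sets chosen after seeing the data. Let $w,m>0$. Call $\Delta$ *admissible* if

$$
|\Delta|\le m\qquad\text{and}\qquad\sum_{i\in\Delta}\operatorname{dist}\big(t_i,[l_i^\Delta,u_i^\Delta]\big)\le mw.
$$

**Lemma S3.**

*(a) If $\sum_i\max\{g_i(a),g_i(a')\}\le mw$, then $\Delta=\{i:\max\{g_i(a),g_i(a')\}>w\}$ is admissible.*

*(b) For each $\Delta$ with $|\Delta|\le m$, let $H_\Delta$ be an event determined by $(W_i,y_i)_{i\notin\Delta}$. Suppose $H_\Delta$ implies a fixed event $H$ whenever the $\Delta$-frozen and unfrozen processes coincide. Then, for $0<\zeta\le1$,*

$$
\mathbb P(H_\Delta\text{ holds for some admissible }\Delta)\le(e/\zeta)^m\,\mathbb E\big\{I(H)e^{\zeta|\mathcal C|}\big\}.
$$

*Proof.* In (a), clearly $|\Delta|\le m$. By Lemma S1(a), the distance for $i\in\Delta$ is at most $\max\{g_i(a),g_i(a')\}$.

For (b), fix $\Delta$. The indicator of admissibility is at most

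$$
e^m\prod_{i\in\Delta}\exp\{-\operatorname{dist}(t_i,[l_i^\Delta,u_i^\Delta])/w\}.
$$

Condition on the variables outside $\Delta$, which determine $H_\Delta$ and the intervals. The factors are then independent. The $i$th has mean at most $\mu_i(u_i^\Delta-l_i^\Delta+2w)$, which is exactly the conditional probability that $y_i\in I_i^\Delta$. Therefore

$$
\mathbb P(H_\Delta,\ \Delta\text{ admissible})\le e^m\,\mathbb P(H_\Delta,\ y_i\in I_i^\Delta\text{ for all }i\in\Delta).
$$

On the last event no frozen unit would ever have left, since the intervals decrease. The two processes then coincide, so $H$ holds and $\Delta\subseteq\mathcal C$. Sum over $\Delta$, noting that $\mathcal C$ has at most $\zeta^{-m}(1+\zeta)^{|\mathcal C|}$ subsets of size at most $m$. ∎

## S2 Proof of Theorem 1

Take $w=0$. The construction and Lemma S1 then require only $D_{\min}\ge1$. If $\mathcal C$ is empty, every $v_i$ is a best response to $v$, so $v$ is an equilibrium. It is unique by Lemma S1(a).

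By Lemma S1(c), $\mathbb P(\mathcal C=\emptyset)$ is the probability that $\phi$ has no cycle. Distinct cycles of a map are disjoint. Inclusion–exclusion over families $\Gamma$ of disjoint directed cycles gives

$$
\mathbb P(\mathcal C=\emptyset)=\sum_\Gamma(-1)^{|\Gamma|}\prod_{(i\to j)\text{ in }\Gamma}\lambda Q_{ij}=\det(I-\lambda Q),
$$

a form of the matrix-tree theorem. Finally, $-\log\det(I-\lambda Q)=\sum_{\ell\ge2}\lambda^\ell\operatorname{tr}(Q^\ell)/\ell$, and (S3) applies. ∎

## S3 Proof of Theorem 2

**Part (i).** Take $w=0$. Set $a_i=v_i$ outside $\mathcal C$ and $a_i=B_i(l_i/D_i)$ on $\mathcal C$. Then $g_i(a)=0$ outside $\mathcal C$, and $g_i(a)\le|\mathcal N_i\cap\mathcal C|$ on $\mathcal C$. Hence

$$
\mathbb E\sum_ig_i(a)\le\sum_i\sum_{j\in\mathcal N_i}\mathbb P(i,j\in\mathcal C).
$$

Declare $i$ and $j$ visited. Reveal the $\phi$-orbit of $i$ until it reaches $\dagger$ or a visited unit, and then do the same for $j$. If both belong to the core, both explorations end at visited units. Suppose they take $p$ and $q$ steps. Each step avoids $\dagger$ with probability $\lambda$, and at most $p+q$ units are visited. Thus

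$$
\mathbb P(i,j\in\mathcal C)\le\sum_{p,q\ge1}\lambda^{p+q}\Big(\frac{p+q}{D_{\min}}\Big)^2\le CD^{-2}.
$$

It follows that $\mathbb E\sum_ig_i(a)\le Cn/D$, and (S2) proves (i).

**Part (ii).** Take $w=1/4$. Call an edge $\{i,j\}$ a *conflict* of the $\Delta$-frozen process if it is a connected component of the subgraph induced by $\mathcal C^\Delta$, and

$$
b_i>0>b_j,\qquad t_i-l_i^\Delta\in(1/4,3/4),\qquad t_j-l_j^\Delta\in(1/4,3/4).
$$

If $a=v$ outside the core, then $i$ prefers $a_j$ and $j$ prefers $1-a_i$. One of them therefore has $g>1/4$. Let $N$ be the number of conflicts of the unfrozen process. We first show that, for some $\gamma>0$ and with probability tending to one over $\mathcal G$,

$$
\mathbb P(N\le\gamma/\rho_n)\le e^{-\gamma/\rho_n}. \tag{S4}
$$

*Step 1: many edges are far from any small set.* By Lemma S2, there is a constant $K_1$ with $\mathbb P(|\mathcal C|>K_1/\rho_n)\le e^{-1/\rho_n}$. Let

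$$
V_+=\{i\le n/2:Z_i\in\mathcal Z_+\},\qquad V_-=\{i>n/2:Z_i\in\mathcal Z_-\}.
$$

Call an edge between $V_+$ and $V_-$ *free* for $S$ if neither endpoint is in $S$ or adjacent to $S$. We claim that, with probability tending to one over $\mathcal G$, every $S$ with $|S|\le(K_1+1)/\rho_n$ has at least $cnD$ free edges.

For this step, condition only on the $Z_i$. We may assume $|V_\pm|\ge cn$. Fix $S$. Units outside $S$ are independently nonadjacent to $S$, each with probability at least $(1-\rho_n)^{(K_1+1)/\rho_n}\ge c$. Except with probability $e^{-cn}$, both $V_+$ and $V_-$ contain at least $cn$ such units. The edges between them are independent of the edges to $S$, and number at least $cnD$ except with probability $e^{-cnD}$. There are only $\exp\{O(n\log D/D)\}=e^{o(n)}$ choices of $S$, which proves the claim. Fix a network with this property and (S1).

*Step 2: adding a free edge.* If $\{i,j\}$ is free for $S$, then

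$$
\mathbb P(\mathcal C=S\cup\{i,j\})\ge cD^{-2}\,\mathbb P(\mathcal C=S). \tag{S5}
$$

To see this, use the map $\phi$. Resetting $\phi(h)$ to $\dagger$ for $h\notin S$ preserves the event $\{\mathcal C=S\}$. Given this event and all other values of $\phi$, the probability that $\phi(h)\in\{i,j\}$, for $h\notin S\cup\{i,j\}$, is therefore at most

$$
2\mu_h/\mathbb P\{\phi(h)=\dagger\}\le C/D.
$$

At most $4D$ units are adjacent to $i$ or $j$, and none is in $S$. Conditioning successively shows that, given $\mathcal C=S$, no other unit points to $i$ or $j$ with probability at least $(1-C/D)^{4D}\ge c$. In such a configuration, setting $\phi(i)=j$ and $\phi(j)=i$ makes the core $S\cup\{i,j\}$. These two values have probability $\mu_i\mu_j\ge cD^{-2}$, independently of the others. This proves (S5).

*Step 3: many conflicts.* Let $M$ count the components of the subgraph induced by $\mathcal C$ that are single edges between $V_+$ and $V_-$. Put

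$$
\pi_q=\mathbb P(M=q,\ |\mathcal C|\le K_1/\rho_n+2q).
$$

Adding a free edge raises $M$ by one. A set with $M=q+1$ arises in this way at most $q+1$ times. Steps 1 and 2 therefore give $(q+1)\pi_{q+1}\ge c_1\pi_q/\rho_n$ whenever $2q\le1/\rho_n$, for some $c_1\in(0,1]$.

Let $q_0=\lfloor c_1/(4\rho_n)\rfloor$. Then $\pi_{q+1}\ge2\pi_q$ for $q<2q_0$. Consequently,

$$
\mathbb P(M\le q_0)\le e^{-1/\rho_n}+\sum_{q\le q_0}\pi_q\le e^{-1/\rho_n}+2^{1-q_0}.
$$

An endpoint $i$ of one of these $M$ edges has $|I_i|=3/2$. By Lemma S1(b) and Assumption 4, it meets its two conditions for a conflict with conditional probability at least $\{c_0/(2D_i)\}/(3\mu_i/2)\ge c_0/3$. These events are conditionally independent. Chernoff's inequality now gives (S4).

*Step 4: excluding small regret.* Let $m=\gamma'/\rho_n$ with $0<\gamma'\le\gamma$. Suppose $\sum_ig_i(a)\le m/4$. By Lemma S3(a), $\Delta=\{i:g_i(a)>1/4\}$ is admissible. By Lemma S1(a), the $\Delta$-frozen process has no conflict disjoint from $\Delta$. Call this last event $H_\Delta$.

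Conflicts are pairwise disjoint, so Lemma S3(b) applies with $H=\{N\le m\}$. For $\zeta\le\eta$, Lemma S2 and Jensen's inequality give $\mathbb E\,e^{2\zeta|\mathcal C|}\le e^{2K\zeta/(\eta\rho_n)}$. By Cauchy–Schwarz and (S4),

$$
\mathbb P\Big\{\min_a\sum_ig_i(a)\le m/4\Big\}\le\exp\Big[\frac1{\rho_n}\Big\{\gamma'\log\frac e\zeta-\frac\gamma2+\frac{K\zeta}{\eta}\Big\}\Big].
$$

Choose $\zeta$ and then $\gamma'$ so small that the right side is at most $e^{-\gamma/(4\rho_n)}$. Outside this event, (S2) gives $\alpha_n^*>b_0\gamma'/(8D^2)$. ∎

## S4 Proof of Theorem 3

For an integer $w\in[1,w_0D]$, put $m=w/\rho_n$ and $L=K_2w/\rho_n$. Apply Lemma S3(b) with $H_\Delta=\{|\mathcal C^\Delta|\ge L\}$, $H=\{|\mathcal C|\ge L\}$ and $\zeta=\eta$. By Lemma S2, the probability that some admissible set has $|\mathcal C^\Delta|\ge L$ is at most

$$
(e/\eta)^me^{-\eta L}e^{2Kw/\rho_n}\le e^{-w/\rho_n},
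$$

provided $K_2$ is large. Outside this event, Lemmas S1(a) and S3(a) show that any two assignments with $\sum_i\{g_i(a)+g_i(a')\}\le w^2/\rho_n$ differ in at most $L$ places. The exceptional probabilities sum over $w$ to at most $2e^{-1/\rho_n}$.

Given $a$ and $a'$, let $w$ be the least positive integer with $w^2\ge2D^2\{\mathcal R_n(a)+\mathcal R_n(a')\}/b_0$. If $w\le w_0D$, then (S2) shows that they differ on a fraction at most $K_2w/D$ of the units. Otherwise that fraction is at most $1\le w/(w_0D)$. ∎

## S5 Proof of Theorem 4

Put $\varepsilon_r=D^{-1+2^{-r-1}}$, so that $\varepsilon_r^2=\varepsilon_{r-1}/D$. All constants below are independent of $r$ and $k$.

*Step 1: reduction to a tree.* Consider a branching process whose root has covariate law $P_X$. The children of a unit of type $z$ form a Poisson process with intensity $DG(z,z')P_X(dx')$. We use the usual breadth-first coupling with the network (Bollobás, Janson and Riordan, 2007), revealing the edges of all units within distance $R-1$ of unit 1.

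Suppose $q$ units have been discovered. The undiscovered covariates are independent, with law $P_X$ conditioned on an event of probability at least $1-q\rho_n$. The intensity of new neighbors at the next step therefore differs from the desired intensity by at most $q\rho_n+2Dq\rho_n$ in total mass. Poisson approximation costs at most $n\rho_n^2$. An additional edge to a discovered unit has probability at most $q\rho_n$. So each step fails with probability at most $CqD\rho_n$.

The number of units in generations $0,\ldots,R$ of the tree has second moment at most $CD^{2R}$. The coupling thus fails with probability at most $CD^{2R+2}/n$. For $R=k+2$, this is at most $CD^{-2}$.

This depth determines the regret of unit 1 under both $a^{(k)}$ and $a^{(k+1)}$. These regrets are at most $b_1$, since each treatment is a best response to some point of $[0,1]$. We may therefore compute on the tree at a cost of $CD^{-2}$.

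For each unit of the tree, set $\sigma^{(0)}=s^*(Z)$ and $m^{(r)}=B(\sigma^{(r)})$, and let $\sigma^{(r+1)}$ be the average of $m^{(r)}$ over its children. Algorithm 1 with $r$ rounds assigns $m^{(r)}$ to the root. Given its own $Z$, a unit's $W$ is independent of its descendants.

Write $\|Y\|^2=\sup_z\mathbb E(Y^2\mid Z=z)$, where $Z$ is the type of the root. The number of children is Poisson with mean in $[\epsilon D,D]$. Given this number and $Z$, the children's subtrees are i.i.d. Hence the average $\bar Y$ over children of a subtree statistic $Y\in[-1,1]$ satisfies

$$
\|\bar Y\|^2\le\sup_z|\mathbb E(Y\mid Z=z)|^2+C\|Y\|^2/D,\qquad\operatorname{Var}(\bar Y\mid Z)\le C/D. \tag{S6}
$$

*Step 2: the corrections shrink.* Let

$$
\beta_r=\sup_z\big|\mathbb E(m^{(r)}\mid Z=z)-F\{s^*(z)\mid z\}\big|,
$$

so $\beta_0=0$. By (1), the conditional mean of $\sigma^{(r+1)}$ is within $\beta_r+e^{-\epsilon D}$ of $s^*(z)$. The derivative $F'=f_+-f_-$ is Lipschitz and bounded in absolute value by $\lambda$. Taylor expansion about that conditional mean, with (S6), gives $\beta_{r+1}\le\lambda\beta_r+C/D$. Thus $\beta_r\le C/D$ for all $r$.

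Let $\xi_r=\sigma^{(r+1)}-\sigma^{(r)}$. Then $\|\xi_0\|^2\le C/D$. For $r\ge1$, $\xi_r$ is the average of $m^{(r)}-m^{(r-1)}$ over children. This difference has conditional mean $O(1/D)$. By Assumption 3, its conditional second moment is at most $\lambda\|\xi_{r-1}\|$. So (S6) gives

$$
(D\|\xi_r\|)^2\le C(1+D\|\xi_{r-1}\|).
$$

Taking $C\ge1$, induction yields $\|\xi_r\|\le2C\varepsilon_r$.

*Step 3: the upper bound.* Let $j$ be a child of the root, with $n_j$ children of its own. Including the root's report changes the average seen by $j$ by at most $1/(n_j+1)$. Therefore

$$
|a_j^{(r)}-m_j^{(r)}|\le\chi_j:=I\{|\theta_j-\sigma_j^{(r)}|\le1/(n_j+1)\}.
$$

The variable $\chi_j$ depends only on the subtree of $j$, and its conditional mean is at most $C/D$. By (S6), $\|\bar\chi\|\le C/D$.

The root responds to $\sigma^{(r)}$, while its realized exposure is within $Y=|\xi_r|+\bar\chi$ of $\sigma^{(r)}$. Its regret is thus at most $b_1Y\,I\{|\theta-\sigma^{(r)}|\le Y\}$. Given $Z$, its threshold $\theta$ is independent of $(\sigma^{(r)},Y)$. Its expected regret is therefore at most $2\lambda b_1\mathbb EY^2\le C\varepsilon_r^2$. By Step 1 and exchangeability of the units,

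$$
\mathbb E\,\mathcal R_n(a^{(r)})\le C\varepsilon_r^2,\qquad r=k,\,k+1. \tag{S7}
$$

This proves (i).

*Step 4: the next correction is unpredictable.* On the tree, let $\tilde m^{(r)}$ be the root's value of $m^{(r)}$ after independently resampling, given their $Z$, the $W$ of all units in generation $r$. Put

$$
p_r=\inf_z\mathbb P(m^{(r)}\ne\tilde m^{(r)}\mid Z=z).
$$

Assumption 5 gives $p_0\ge2c_0(1-c_0)$. Write $\tilde\sigma^{(r+1)}$ for the average of $\tilde m^{(r)}$ over children. The root's threshold is conditionally independent of both averages, so

$$
p_{r+1}\ge c_0\inf_z\mathbb E\big(|\sigma^{(r+1)}-\tilde\sigma^{(r+1)}|\ \big|\ Z=z\big).
$$

The difference is an average of independent symmetric variables in $\{-1,0,1\}$. The number $L$ of nonzero terms is Poisson with mean at least $\epsilon Dp_r$. Given $L$ and the number of children, the expected absolute sum is at least $\sqrt{L/3}$, by Khintchine's inequality.

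If $Dp_r\ge1$, the Paley–Zygmund inequality gives $L\ge\epsilon Dp_r/2$ with probability at least $\epsilon/8$. The number of children exceeds $2D$ with probability at most $e^{-cD}$. Hence, for some $c_2\in(0,1]$ with $c_2^2\le p_0$,

$$
Dp_{r+1}\ge c_2\sqrt{Dp_r}\qquad\text{whenever }Dp_r\ge1.
$$

If $D^{2^{-k}}\ge c_2^{-2}$, induction gives $Dp_r\ge c_2^2D^{2^{-r}}$ for $r\le k+1$. In particular, $p_{k+1}\ge c_2^2\varepsilon_k$.

*Step 5: the lower bound.* Let $a$ be any radius-$k$ regime. In the network, resample the $W_j$ at distance exactly $k+1$ from unit $i$, given their $Z_j$. This preserves the law of the data and leaves $a_i$ unchanged. By Steps 1 and 4, it changes $a_i^{(k+1)}$ with probability at least $c_2^2\varepsilon_k-CD^{-2}$. Consequently,

$$
2\,\mathbb P(a_i\ne a_i^{(k+1)})\ge c_2^2\varepsilon_k-CD^{-2}.
$$

Average over $i$ and apply Theorem 3 to $a$ and $a^{(k+1)}$. Its exceptional probability is at most $D^{-2}$ for large $n$, since $D^8\le n$ and $D/\log n\to\infty$. Jensen's inequality and (S7) give

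$$
c\,\varepsilon_k\le\{\mathbb E\,\mathcal R_n(a)\}^{1/2}+C\varepsilon_{k+1}.
$$

Finally, $\varepsilon_{k+1}/\varepsilon_k=D^{-2^{-k-2}}$. When $D^{2^{-k}}$ exceeds a large enough constant, the last term is at most $c\varepsilon_k/2$. This proves (ii). ∎
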